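# Forecasting Finite-Rank Processes: Impossibility At Rank Three & The Optimal Number Of Mistakes

Claude

*Autonomous unpublished manuscript*

**Abstract.** No forecaster learns the next-symbol probabilities of every stationary ergodic process with an error that vanishes almost surely. The classical counterexamples need infinitely many free parameters, and one may hope that the difficulty disappears for finite-dimensional models. We settle this question for processes of finite Hankel rank, known in machine learning as observable operator models or uncontrolled predictive state representations. The answer is negative. We construct stationary ergodic processes of rank three on three letters, with only two unknown real parameters, on which every forecaster errs by more than $1/5$ infinitely often. Rank three is the exact threshold. We also determine how often such errors must occur. For rank $d\ge3$, alphabet size $A\ge3$ and fixed $\epsilon\le1/5$, the optimal number of errors exceeding $\epsilon$ in the first $n$ steps is almost surely of order $Ad^2\log n$. The dependence on $\epsilon$ is $\epsilon^{-2}$, up to a factor $\log(1/\epsilon)$. For binary processes the same order holds from rank six onward.

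## 1. Motivation

"With enough data, the forecasts come out right" is a working belief behind much of sequence modeling. Its truth depends on what is asked of the forecasts. Being right on average is a mild demand. Being right *at every time from some point on* is a serious one, because a process with unbounded memory keeps producing contexts that have never been seen before.

### 1.1 Cover's Forward Problem

Let $\Sigma$ be a finite alphabet of size $A\ge2$. A *process* is a probability measure $P$ on $\Sigma^{\mathbb N}$, with coordinates $X_1,X_2,\dots$

**Definition 1 (Forecasters & Mistakes).** A forecaster $F$ assigns a distribution $F(\cdot\mid w)$ on $\Sigma$ to each finite word $w$. Its error at time $t$ and its number of $\epsilon$-mistakes are
$$
\mathrm{err}_t=\max_{\sigma\in\Sigma}\big|F(\sigma\mid X_1^t)-P(\sigma\mid X_1^t)\big|,
\qquad
K_n(\epsilon)=\#\{t<n:\mathrm{err}_t>\epsilon\}.
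$$
It is *consistent* on a class of processes if $\mathrm{err}_t\to0$ almost surely under every member of the class.

In 1975, Cover [1] asked whether some forecaster is consistent on all stationary ergodic binary processes.

### 1.2 Known Answers

Bailey [2] and Ryabko [3] showed that none is; see also [4]. In a convenient form of Ryabko's example [5, Example 3.3], the process recites an infinite secret sequence and restarts at random times. Whenever the recital goes further than ever before, the forecaster must guess a fresh symbol.

Later work asks which restrictions restore consistency; [7] is a survey. Morvai and Weiss [6] gave a forecaster that is consistent whenever the conditional probability is a continuous function of the infinite past. This includes Markov chains of every finite order. On a general stationary ergodic process, their forecaster satisfies $K_n(\epsilon)=o(n)$.

For hidden Markov models of bounded size, Han, Jiang and Wu [8] showed that the minimax expected Kullback–Leibler error at time $n$ has order $(\log n)/n$. This rate is not summable, so it does not decide almost sure consistency.

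### 1.3 The Finite-Rank Assumption

**Definition 2 (Rank).** The rank of $P$ is the rank of the Hankel matrix $[P(uv)]_{u,v}$, where $P(w)$ is the probability that the process begins with $w$.

Finite rank is a standard notion of finite dimension for a process with long memory [9], [10]. It means that $P(w)=\alpha M_{w_1}\cdots M_{w_n}\tau$ for fixed vectors $\alpha,\tau$ and square matrices $M_\sigma$. It underlies observable operator models [11], predictive state representations [12], rational stochastic languages [13] and spectral learning [14]. The class is strictly larger than that of classical or quantum hidden Markov models [11], [15].

We know of no published answer to Cover's question for this class, and the results above do not supply one. Conditional probabilities of finite-rank processes need not be continuous. On the other side, the reciting process has finite rank only when its secret is eventually periodic. There are countably many such secrets, and every countable class has a consistent forecaster [16].

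## 2. Contribution Of The Present Work

A real parameter can store an infinite secret in its digits. The obstacle is that ordinary observations also reveal the parameter, to accuracy about $n^{-1/2}$. A digit may therefore be learned long before any forecast depends on it. We construct $3\times3$ operators for which each digit is needed as early as it can be learned.

The results are as follows.

1. **Impossibility at rank three.** For $A\ge3$, a consistent forecaster for the stationary ergodic processes of rank at most $d$ exists if and only if $d\le2$. For $A=2$, none exists when $d\ge6$.

2. **A lower bound on mistakes.** In each of these impossible cases, and for $0<\epsilon\le1/5$, there is a prior on the class under which every forecaster almost surely satisfies
$$
\liminf_{n\to\infty}\frac{K_n(\epsilon)}{\log n}\ \ge\ \frac{c_0\,Ad^2}{\epsilon^2\log(1/\epsilon)},
$$
where $c_0>0$ is an absolute constant.

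3. **A matching forecaster.** One forecaster, which knows neither $d$ nor $\epsilon$, almost surely satisfies, on every process of rank $d$,
$$
\limsup_{n\to\infty}\frac{K_n(\epsilon)}{\log n}\ \le\ \frac{Ad^2+2d}{\epsilon^2}.
$$

The lower bound differs in kind from Rissanen's logarithmic bound on cumulative loss [17]. That bound holds even for coin tossing, where the loss accumulates through ever smaller errors. Here it accumulates through errors of a fixed size.

The construction and the lower bound are the main contribution. The use of a restarting secret is Ryabko's [3], and the digit-by-digit argument is in the tradition of [18], [19]. The two positive results establish sharpness and use familiar methods:

- The upper bound combines mixtures over nets [20], a Hellinger supermartingale [21], and a well-conditioned basis for a low-rank model, as in [22].
- The rank-two case combines Heller's cone argument [10], selection among nested compact sets [23], and a determinant estimate of the kind used in [24].

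### 2.1 Organization

Section 3 collects preliminaries, and Section 4 builds the hard processes. Sections 5 and 6 prove the lower and upper bounds. Section 7 treats rank two, and Section 8 records what remains open.

## 3. Residuals & Block Processes

**Notation 1.** The empty word is $\lambda$, the left shift is $T$, and logarithms are natural. For matrices indexed by letters, $M_w=M_{w_1}\cdots M_{w_{|w|}}$. For a finite signed measure $\mu$ on $\Sigma^{\mathbb N}$, its total variation norm is $\|\mu\|$, and $f\cdot\mu$ is its image under prepending the word $f$.

**Definition 3 (Residuals).** The residual of $\mu$ at $w$ is the measure $\mu_w(E)=\mu(wE)$. A linear space of signed measures is *stable* if it contains all residuals of its members.

The span of the residuals of $P$ is the smallest stable space containing $P$, and its dimension is the rank of $P$.

We use three standard facts.

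- **Hellinger distance.** Put $H^2(Q,Q')=\sum_w(\sqrt{Q(w)}-\sqrt{Q'(w)})^2$. Then $\sup_E|Q^{\otimes N}(E)-Q'^{\otimes N}(E)|\le\sqrt N\,H(Q,Q')$.
- **Merging [16].** If $P'\ll P$, then $\max_\sigma|P'(\sigma\mid X_1^n)-P(\sigma\mid X_1^n)|\to0$ almost surely under $P'$.
- **Lévy's Borel–Cantelli lemma [25, §12.15].** Let $E_N\in\mathcal F_N$ for a filtration $(\mathcal F_N)$, and put $S_N=\sum_{m\le N}\Pr(E_m\mid\mathcal F_{m-1})$. Then $S_N^{-1}\sum_{m\le N}\mathbf 1_{E_m}\to1$ almost surely on $\{S_N\to\infty\}$.

**Lemma 1 (Stationary Version Of A Block Process).** *Let $P^\circ$ be the law of a concatenation $X=B_1B_2\cdots$ of i.i.d. nonempty words of finite mean length. Suppose that a stable space $\mathcal U$ of dimension at most $d$ contains $P^\circ_u$ whenever $|u|\ge2$. Then there is a stationary ergodic process $P$ of rank at most $d$ of the form*
$$
P=\sum_{f}\omega(f)\,(f\cdot P^\circ),\tag{1}
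$$
*where $\omega$ is a probability distribution on finite words.*

*Proof.* Define
$$
P(E)=\frac1{\mathbb E|B_1|}\ \mathbb E\sum_{t=0}^{|B_1|-1}\mathbf 1_E(T^tX).
$$
Each $T^tX$ in this sum is a suffix of $B_1$ followed by $B_2B_3\cdots$, which gives (1).

By the ergodic theorem for $(B_N)$, the frequency of each word $w$ in $X$ tends almost surely to $P(w)$. Hence $P$ is the limit, on cylinders, of the Cesàro averages of $T^tP^\circ$, and is stationary. By (1), word frequencies also converge to $P(w)$ almost surely under $P$, so $P$ is ergodic.

Finally, $T^tP^\circ=\sum_{|u|=t}P^\circ_u\in\mathcal U$ for $t\ge2$. A finite-dimensional space is closed under limits on cylinders. Thus $P\in\mathcal U$. ∎

## 4. An Infinite Secret In Three Dimensions

### 4.1 The Weight Function

**Notation 2.** A *digit* is an element of $\{+1,-1\}$, and a *secret* is an infinite digit sequence $\theta$. Fix $a\in[1/32,1/16)$ and put
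$$
r=\frac14,\qquad b=ar,\qquad p=\frac b4=\frac a{16},\qquad \Lambda=\frac1{1-16a}.
$$
Thus $b<1/64$, $\ 1/512\le p<1/256$, and $a^2/p=16a<1$.

**Definition 4 (Weight Function).** For a finite or infinite digit sequence $w$, let $x(w)=\sum_i a^{i-1}w_i$. For a finite digit string $w$ and a secret $\theta$, let
$$
s(w)=\sum_j r^{j-1}w_j,\qquad
c(w)=\sum_{i<j}a^{i-1}r^{j-1}w_iw_j,\qquad
y(\theta)=\sum_{i\ge0}b^i\,|x(T^i\theta)|.
$$
The weight of $w$ is
$$
L_\theta(w)=y(\theta)-s(w)\,x(\theta)+c(w).
$$

For a digit $e$, the definitions give
$$
\begin{aligned}
s(ew)&=e+rs(w), & c(ew)&=ers(w)+bc(w),\\
x(\theta)&=\theta_1+ax(T\theta), & y(\theta)&=\theta_1x(\theta)+by(T\theta).
\end{aligned}\tag{2}
$$
Summing geometric series, we obtain
$$
\tfrac{14}{15}\le\theta_1x(\theta)\le\tfrac{16}{15},\qquad
0.9\le y(\theta)\le1.1,\qquad
|s(w)|\le\tfrac43,\qquad |c(w)|\le0.34.\tag{3}
$$
Also $|s(w)|\ge2/3$ for $w\ne\lambda$. By (2), it follows that $|c(w)|\ge\frac16-\frac{0.34}{64}>0.16$ whenever $|w|\ge2$.

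The next lemma shows that $L_\theta(w)$ is positive, and that its size records how long $w$ follows the secret.

**Lemma 2 (Properties Of The Weight).** *For all secrets $\theta$, digit strings $w$ and digits $e$:*

1. $L_\theta(we)=L_\theta(w)+e\,r^{|w|}\big(x(w)-x(\theta)\big)$.
2. $L_\theta(\theta_1^m w)=b^mL_{T^m\theta}(w)$ *for every* $m\ge0$.
3. *If the longest common prefix of $w$ and $\theta$ has length $m$, then* $0.9\,b^m\le L_\theta(w)\le3\,b^m$.

*Proof.* Appending $e$ increases $s$ by $er^{|w|}$ and increases $c$ by $er^{|w|}x(w)$. This proves statement 1.

Substituting (2) into the definition of $L$ yields
$$
L_\theta(ew)=b\,L_{T\theta}(w)+(e-\theta_1)\big(e+rs(w)-ax(T\theta)\big).\tag{4}
$$
The last term vanishes when $e=\theta_1$, which proves statement 2.

When $e\ne\theta_1$, that term equals $2\big(1+ers(w)-eax(T\theta)\big)$, which lies in $[1.2,\,2.8]$ by (3). Since $L_\theta(\lambda)=y(\theta)$, induction on $|w|$ gives $0<L_\theta(w)\le3$ for all $\theta$ and $w$. Consequently $L_\theta(w)\ge0.9$ if $w$ is empty or $w_1\ne\theta_1$. Statement 3 now follows from statement 2. ∎

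**Definition 5 (Digit Law).** For finite digit strings $w$, let
$$
Q_\theta(w)=\tfrac12\,4^{-|w|}\,L_\theta(w)/y(\theta).
$$

By statement 1 of Lemma 2, $L_\theta(v)$ is the average of $L_\theta$ over the two one-digit extensions of $v$. Hence $Q_\theta$ is a probability distribution, and a string $W\sim Q_\theta$ satisfies
$$
\Pr(|W|=m)=2^{-m-1},\qquad
\Pr(W\text{ begins with }v)=4^{-|v|}L_\theta(v)/y(\theta).
$$
Write $\pi_\theta(v)=L_\theta(v,+1)/\big(4L_\theta(v)\big)$ for the conditional probability that the prefix $v$ is followed by $+1$. Along the secret, Lemma 2 gives
$$
\Pr(W\text{ begins with }\theta_1^m)\ge0.8\,p^m,
\qquad
\pi_\theta(\theta_1^m)=\frac14\Big(1-\frac{x(T^m\theta)}{y(T^m\theta)}\Big).\tag{5}
$$
Taking $w=\lambda$ in statement 2 also gives, for $u=\theta_1^m$,
$$
y(\theta)=s(u)x(\theta)-c(u)+b^my(T^m\theta).\tag{6}
$$

### 4.2 Sensitivity & Indistinguishability

**Lemma 3 (Sensitivity Of Forecasts).** *Let $k=0$ or $k\ge4$. Put $\Delta_0=0.42$, and $\Delta_k=a^k/20$ for $k\ge4$. If $\theta,\theta'$ agree in their first $i\ge k$ digits and differ in digit $i+1$, then*
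$$
\big|\pi_\theta(\theta_1^{i-k})-\pi_{\theta'}(\theta_1^{i-k})\big|\ge\Delta_k .
$$

*Proof.* By (5), we may shift both secrets and assume $i=k$. Write $x,y$ and $x',y'$ for the values at $\theta$ and $\theta'$. The quantity to be bounded is $\frac14|x/y-x'/y'|$.

If $k=0$, the two ratios have opposite signs and magnitudes at least $0.84$, as required.

If $k\ge4$, let $u=\theta_1^k$. By (6),
$$
xy'-x'y=-c(u)(x-x')+b^k\big(x\,y(T^k\theta')-x'\,y(T^k\theta)\big).
$$
Here $|c(u)|\ge0.16$ and $|x-x'|\ge1.8\,a^k$. The last term has magnitude at most $2.4\cdot4^{-k}a^k<0.01\,a^k$. Dividing by $yy'\le1.21$ gives $|x/y-x'/y'|\ge a^k/5$. ∎

**Lemma 4 (Indistinguishability Of Secrets).** *If $\theta,\theta'$ agree in their first $j$ digits, then*
$$
H^2(Q_\theta,Q_{\theta'})\le1100\,\Lambda\,p^j .
$$

*Proof.* We have $|x(\theta)-x(\theta')|\le\frac{32}{15}a^j$. By (6), $|y(\theta)-y(\theta')|\le\frac43\cdot\frac{32}{15}a^j+0.2\,b^j$. Therefore
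$$
|L_\theta(w)-L_{\theta'}(w)|\le6a^j\quad\text{for every }w,\text{ including }\lambda.\tag{7}
$$

Fix $w$, and let $m\le j$ be the length of its longest common prefix with $\theta_1^j$. Put $f=L_\theta(w)/y(\theta)$ and $f'=L_{\theta'}(w)/y(\theta')$.

Suppose first that $m<j$. Then $f\ge0.8\,b^m$. Statement 2 of Lemma 2, and (7) applied to $T^m\theta$ and $T^m\theta'$, give $|L_\theta(w)-L_{\theta'}(w)|\le6b^ma^{j-m}$. Hence
$$
|f-f'|\le\frac{6b^ma^{j-m}}{0.9}+\frac{3b^m\cdot6a^j}{0.81}\le29\,b^ma^{j-m},
$$
and
$$
(\sqrt f-\sqrt{f'})^2\le\frac{(f-f')^2}{f}\le1100\,b^ma^{2(j-m)}.
$$
When $m=j$, we have $(\sqrt f-\sqrt{f'})^2\le\max(f,f')\le4b^j$, so the same final bound holds.

The factors $\frac12 4^{-|w|}$ sum to $4^{-m}$ over the strings beginning with $\theta_1^m$. Thus
$$
H^2(Q_\theta,Q_{\theta'})\le1100\sum_{m=0}^jp^ma^{2(j-m)}
=1100\,p^j\sum_{t=0}^j(16a)^t\le1100\,\Lambda\,p^j.\qquad∎
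$$

**Remark 1 (The Two Scales).** By (5), a string follows the secret for $j$ digits about once in $p^{-j}$ draws. By Lemma 4, learning digit $j+1$ takes at least this order of draws. The coincidence requires $a<r/4$. With the symmetric choice $a=r$, the formula for $L_\theta(w)$ reduces to $\frac12(x(w)-x(\theta))^2+\frac{b^{|w|}}{2(1-b)}$, and the last geometric sum above grows exponentially with $j$.

### 4.3 From Digit Strings To Processes

Assume $A\ge3$. Identify two letters of $\Sigma$ with the digits, and call a third letter $\#$.

**Definition 6 (Header Process).** Let $\mathcal H$ be a set of words of equal length, called *headers*, each beginning with a non-digit. Assign a secret $\theta^h$ to each $h\in\mathcal H$. A block is a uniformly chosen header $h$ followed by a string drawn from $Q_{\theta^h}$. The header process $P^\circ$ concatenates independent blocks.

Every history of $P^\circ$ has a unique parsing into blocks. If the current block so far consists of $h$ and the digits $v$, the next letter is $+1$ with probability $\pi_{\theta^h}(v)$.

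For $A=2$, we take a header process on three letters and encode it by
$$
+1\mapsto0,\qquad -1\mapsto10,\qquad \#\mapsto11 .
$$
At the corresponding times, the next bit is $0$ with probability $\pi_{\theta^h}(v)$.

**Lemma 5 (Many Secrets At Low Rank).** *Let $A\ge3$ and $d\ge3$, or let $A=2$ and $d\ge6$. There is a header set with $|\mathcal H|\ge Ad^2/1000$ such that, for every choice of secrets, $P^\circ$ satisfies the hypothesis of Lemma 1.*

*Proof.* For a digit $e$, define
$$
M_e=\frac14\begin{pmatrix}1&0&0\\ e&r&0\\ 0&er&b\end{pmatrix},\qquad
\tau=\begin{pmatrix}1\\0\\0\end{pmatrix},\qquad
\xi(\theta)=\Big(1,\ -\frac{x(\theta)}{y(\theta)},\ \frac1{y(\theta)}\Big).\tag{8}
$$
Statement 1 of Lemma 2 and induction give
$$
\xi(\theta)M_w=\frac{4^{-|w|}}{y(\theta)}\Big(L_\theta(w),\ r^{|w|}\big(x(w)-x(\theta)\big),\ b^{|w|}\Big).
$$
In particular, $Q_\theta(w)=\frac12\xi(\theta)M_w\tau$.

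Let $A\ge3$. For a row vector $\xi\in\mathbb R^3$, define
$$
\mu[\xi]=\sum_{w}\tfrac12(\xi M_w\tau)\,(w\cdot P^\circ),
$$
where the sum is over digit strings. It converges absolutely, since $\xi M_w\tau=O(4^{-|w|})$, and it is linear in $\xi$. Because $P^\circ$ begins with a non-digit, for digits $e$ and non-digits $z$ we have
$$
\mu[\xi]_e=\mu[\xi M_e],\qquad
\mu[\xi]_z=\tfrac12(\xi\tau)P^\circ_z,\qquad
P^\circ=\frac1{|\mathcal H|}\sum_{h\in\mathcal H}h\cdot\mu[\xi(\theta^h)].\tag{9}
$$

*Case $3\le d\le7$.* Take the $A-2$ non-digit letters as headers. By (9), the space $\{\mu[\xi]:\xi\in\mathbb R^3\}$ is stable and contains every residual of $P^\circ$ at a nonempty word. Its dimension is at most three, and $A-2\ge Ad^2/256$.

*Case $d\ge8$.* Choose $t\ge0$ with $2^{t+3}\le d<2^{t+4}$. Take all headers $\#u\sigma v$, where $u,v$ are digit strings of length $t$ and $\sigma\in\Sigma$. There are $A4^t\ge Ad^2/256$ of them. Consider the span of
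$$
P^\circ_{\#u'}\quad\text{and}\quad v'\cdot\mu[\xi],
$$
where $u',v'$ range over digit strings of length at most $t$, and $\xi\in\mathbb R^3$. When $|u|=t$, the residual $P^\circ_{\#u\sigma}$ is a combination of measures of the second kind. Together with (9), this shows that the span is stable and contains every residual of $P^\circ$ at a nonempty word. Its dimension is at most $4(2^{t+1}-1)<d$.

*Binary case.* Use the three-letter construction for rank $\lfloor d/2\rfloor$, with its stable space $\mathcal U$. Let $\mathcal U'$ be the image of $\mathcal U$ under the encoding. The span of $\mathcal U'$ and of the residuals of its members at the bit $1$ is stable and has dimension at most $d$. A binary word of length at least two is the code of a nonempty word, possibly followed by $1$. Hence this span contains the required residuals. Finally, $3\lfloor d/2\rfloor^2/256\ge2d^2/1000$. ∎

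## 5. Lower Bound On The Number Of Mistakes

### 5.1 A Single Secret

In this subsection, $\theta$ has independent uniform digits. Given $\theta$, the strings $W_1,W_2,\dots$ are i.i.d. with law $Q_\theta$.

**Notation 3.** Put $\kappa=10^{-7}/\Lambda$ and $N_i=\lfloor\kappa p^{-i}\rfloor$. *Epoch $i\ge1$* consists of the indices $N_{i-1}<N\le N_i$.

**Lemma 6 (Digits Cannot Be Guessed Early).** *For each $i$, let $G_i\in\{\pm1\}$ be a function of $\theta_1^i$ and $W_1,\dots,W_{N_i}$. Almost surely, the set $\{i:G_i\ne\theta_{i+1}\}$ has lower density at least $0.48$.*

*Proof.* The claim depends only on the joint law of $\theta$ and the strings. We construct the strings through successive drafts, where draft $i$ uses only the first $i$ digits of $\theta$.

Let $\theta^{(i)}$ be $\theta_1^i$ followed by $+1,+1,\dots$ Let $\mathcal Q_{j,i}$ be the law of $N_j-N_{j-1}$ independent draws from $Q_{\theta^{(i)}}$. For $i\ge j$, Lemma 4 bounds the total variation distance between $\mathcal Q_{j,i}$ and $\mathcal Q_{j,i+1}$ by
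$$
\sqrt{\kappa p^{-j}\cdot1100\,\Lambda p^i}\ \le\ 0.011\cdot16^{-(i-j)}.\tag{10}
$$

Let $U=(U_{j,i})$ be independent uniform variables, independent of $\theta$. Use $U_{j,j}$ to draw $Y_j^{(j)}\sim\mathcal Q_{j,j}$. For $i\ge j$, use $U_{j,i+1}$ to draw $Y_j^{(i+1)}$ given $Y_j^{(i)}$, according to a maximal coupling of $\mathcal Q_{j,i}$ and $\mathcal Q_{j,i+1}$. Then $Y_j^{(i)}$ is a function of $U$ and $\theta_1^i$.

Let $R_j$ be the least $t\ge0$ such that $Y_j^{(i)}$ is constant for $i\ge j+t$. By (10),
$$
\Pr(R_j>t\mid\theta)\le0.012\cdot16^{-t}.
$$
So the drafts settle on a final value $Y_j$. Given $\theta$, these final values are independent. Each consists of independent draws from $Q_\theta$, because $Q_{\theta^{(i)}}\to Q_\theta$ in total variation. We take $Y_j$ as the strings of epoch $j$.

Let $G_i'$ be the guess computed from the drafts $Y_1^{(i)},\dots,Y_i^{(i)}$ in place of the final strings. It is a function of $(U,\theta_1^i)$, and $\theta_{i+1}$ is independent of this pair. Hence the indicators of $G_i'\ne\theta_{i+1}$ are independent fair bits, and their average tends to $1/2$.

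If $G_i\ne G_i'$, then $j\le i<j+R_j$ for some $j$. The number of such $i\le J$ is therefore at most $\sum_{j\le J}R_j$. Given $\theta$, the $R_j$ are independent, with means at most $0.013$ and uniformly bounded variances. By the strong law, $\{i:G_i\ne G_i'\}$ has upper density at most $0.013$. ∎

**Lemma 7 (Mistakes Caused By One Secret).** *Let $k=0$ or $k\ge4$. For each $N$ and each digit string $v$, let $g_N(v)$ be a real function of $W_1,\dots,W_{N-1}$. Let $C_N$ count the indices $m\le N$ for which some prefix $v$ of $W_m$ satisfies $|g_m(v)-\pi_\theta(v)|\ge\Delta_k/2$. Then, almost surely,*
$$
\liminf_{N\to\infty}\frac{C_N}{\log N}\ge\frac{\kappa p^{-k}}{40}.
$$

*Proof.* Fix an epoch $i\ge k$, and let $v_i=\theta_1^{i-k}$. For each digit $e$, put
$$
S_i^e=\{\pi_\vartheta(v_i):\ \vartheta\text{ is a secret beginning with }\theta_1^ie\}.
$$
By Lemma 3, the two sets are at distance at least $\Delta_k$.

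Say that an index $N$ in epoch $i$ *votes for* $e$ if $g_N(v_i)$ is at distance less than $\Delta_k/2$ from $S_i^e$. This is defined whether or not $W_N$ begins with $v_i$, and each index votes for at most one digit. Let $G_i$ be the digit with more votes, with ties resolved as $+1$. Set $G_i=+1$ for $i<k$. Lemma 6 applies to these guesses.

Suppose $G_i\ne\theta_{i+1}$. Then at least half of the indices in epoch $i$ do not vote for $\theta_{i+1}$. Since $\pi_\theta(v_i)\in S_i^{\theta_{i+1}}$, each of them satisfies
$$
|g_N(v_i)-\pi_\theta(v_i)|\ge\Delta_k/2.\tag{11}
$$

Let $\mathcal F_N=\sigma(\theta,W_1,\dots,W_N)$. For $N$ in epoch $i\ge k$, let $E_N$ be the event that (11) holds and $W_N$ begins with $v_i$. For earlier $N$, let $E_N$ be empty. Condition (11) is $\mathcal F_{N-1}$-measurable, and when it holds, (5) gives
$$
\Pr(E_N\mid\mathcal F_{N-1})\ge0.8\,p^{i-k}.
$$
For large $i$, epoch $i$ contains at least $0.9\,\kappa p^{-i}$ indices. Each such epoch with a wrong guess thus adds at least $0.36\,\kappa p^{-k}$ to the sum of these conditional probabilities.

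By index $N$, the number of completed epochs is $(1+o(1))\log N/\log(1/p)$, and $\log(1/p)<6.24$. Lemma 6 now gives
$$
\liminf_{N\to\infty}\frac1{\log N}\sum_{m\le N}\Pr(E_m\mid\mathcal F_{m-1})
\ge\frac{0.48\cdot0.36}{6.24}\,\kappa p^{-k}>\frac{\kappa p^{-k}}{40}.
$$
Since $C_N\ge\sum_{m\le N}\mathbf 1_{E_m}$, the claim follows from Lévy's Borel–Cantelli lemma. ∎

### 5.2 The Impossibility Theorem

**Theorem 1 (Unavoidable Mistakes).** *There is an absolute constant $c_0>0$ with the following property. Let $A\ge3$ and $d\ge3$, or let $A=2$ and $d\ge6$. Let $0<\epsilon\le1/5$. There is a probability distribution on stationary ergodic processes of rank at most $d$ such that, for every forecaster and almost every $P$,*
$$
\liminf_{n\to\infty}\frac{K_n(\epsilon)}{\log n}\ge\frac{c_0\,Ad^2}{\epsilon^2\log(1/\epsilon)}
\qquad P\text{-almost surely.}
$$

*Proof.* **Choice of parameters.** We choose $a$ and $k$ so that, for an absolute constant $c_1>0$,
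$$
\Delta_k/2>\epsilon,\qquad \kappa p^{-k}\ge\frac{c_1}{\epsilon^2\log(1/\epsilon)}.\tag{12}
$$

If $320\cdot16^4\epsilon>1$, take $k=0$ and $a=1/32$. Then $\Delta_0/2=0.21$, and (12) holds because $\epsilon$ is bounded below.

Otherwise, let $k\ge4$ be the largest integer with $320\cdot16^k\epsilon\le1$, and take $a=(1-1/k)/16$. Then $a^k\ge16^{-k}/4$, so $\Delta_k/2\ge2\epsilon$. Moreover $\Lambda=k\le\log(1/\epsilon)$ and $p^{-k}\ge256^k>(5120\,\epsilon)^{-2}$. This gives (12).

**The header process.** Take $\mathcal H$ from Lemma 5, and draw the secrets independently and uniformly. Run an arbitrary forecaster on $P^\circ$.

Fix $h\in\mathcal H$. Condition on the sequence of headers, on all other secrets, and on the digit strings following all other headers. These are independent of $\theta^h$ and of the successive strings $W_1,W_2,\dots$ following $h$.

Consider the probability that the forecaster would assign to $+1$ (or to its code $0$) after the $N$-th occurrence of $h$ and the digits $v$. Under our conditioning, it is a function $g_N(v)$ of $W_1,\dots,W_{N-1}$. The true probability is $\pi_{\theta^h}(v)$, so Lemma 7 applies.

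The number of blocks with header $h$ completed by time $n$ is almost surely asymptotic to a positive constant times $n$. Errors belonging to different headers occur at different times. Summing over $h$, the number of errors of size at least $\Delta_k/2$ before time $n$ is almost surely at least
$$
(1-o(1))\,|\mathcal H|\,\frac{\kappa p^{-k}}{40}\,\log n.\tag{13}
$$

**The stationary process.** Let $P$ be the stationary version from Lemma 1, and let $F$ be a forecaster. Apply (13) to each of the countably many forecasters $w\mapsto F(\cdot\mid fw)$. By Fubini's theorem, for almost every choice of secrets, $F$ satisfies (13) almost surely on every process $f\cdot P^\circ$.

If $\omega(f)>0$ in (1), then $f\cdot P^\circ\ll P$, so the conditional probabilities of these two processes merge. Since $\Delta_k/2>\epsilon$, all but finitely many of the errors counted in (13) are also $\epsilon$-mistakes with respect to $P$. This holds almost surely under each component of (1), and hence under $P$. Now use (12) and $|\mathcal H|\ge Ad^2/1000$. ∎

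Conditioning on independent random coins extends Theorem 1 to randomized forecasters.

**Corollary 1 (To Theorem 1: Cover's Problem At Finite Rank).** *No forecaster is consistent on the stationary ergodic processes of rank at most three on three letters. None is consistent on the binary ones of rank at most six.*

**Corollary 2 (To Theorem 1: Bayesian Forecasting).** *There is a prior on stationary ergodic processes of rank at most three whose own Bayesian forecasts almost surely err by more than $1/5$ infinitely often.*

*Proof of both corollaries.* Take $\epsilon=1/5$. The prior in Theorem 1 does not depend on the forecaster, so the theorem applies to its Bayesian forecaster as well. ∎

Thus the failure of learnability of the ergodic decomposition, exhibited in [5], already occurs with components of rank three.

**Remark 2 (Regularity Of The Example).** Take $\Sigma=\{+1,-1,\#\}$, the single header $\#$, and $a=1/32$. The digit operators are the fixed matrices in (8), and $M_\#=\frac12\tau\,\xi(\theta)$. Only the last two entries of $\xi(\theta)$ are unknown. At every step, $\#$ appears with probability $1/2$ and erases the past. By Lemma 2, every next-letter probability is at least $0.9\,b/12>1/2000$. The impossibility therefore persists under exponential mixing and uniformly positive conditional probabilities.

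## 6. A Matching Forecaster

The results of this section do not require stationarity.

**Lemma 8 (Covering Finite-Rank Processes).** *Let $D=Ad^2+2d$, $n\ge1$ and $0<\delta\le1$. There is a set of at most $\lceil4nAd^2/\delta\rceil^D$ processes such that every process $P$ of rank $d$ satisfies*
$$
\sum_{|w|=n}|P(w)-P'(w)|\le\delta
$$
*for some $P'$ in the set.*

*Proof.* By Auerbach's lemma, the span of the residuals of $P$ has a basis $\nu_1,\dots,\nu_d$ with $\|\nu_i\|=1$, in which every $\mu$ has coordinates of magnitude at most $\|\mu\|$. Write
$$
P=\sum_i\alpha_i\nu_i,\qquad
(\nu_i)_\sigma=\sum_jM_\sigma(i,j)\nu_j,\qquad
\tau_i=\nu_i(\Sigma^{\mathbb N}).
$$
These $D$ parameters lie in $[-1,1]$, and $P(w)=\alpha M_w\tau$. The vector $\alpha M_u$ lists the coordinates of $P_u$, and $\xi M_v\tau$ is the mass that $\sum_i\xi_i\nu_i$ gives to $v$. Hence, for every word $u$, every $m\ge0$ and every row vector $\xi$,
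$$
\|\alpha M_u\|_\infty\le P(u),\qquad
\sum_{|v|=m}|\xi M_v\tau|\le\|\xi\|_1.\tag{14}
$$

Let $P'$ be another process of rank $d$, whose parameters are obtained in the same way and differ entrywise by at most $\eta$. For $|w|=n$,
$$
P(w)-P'(w)=(\alpha-\alpha')M'_w\tau'
+\sum_{t=1}^n\alpha M_{w_1^{t-1}}(M_{w_t}-M'_{w_t})M'_{w_{t+1}^n}\tau'
+\alpha M_w(\tau-\tau').
$$
Sum the absolute values over $w$, using the first bound of (14) for $P$ and the second for $P'$. The total is at most $(nAd^2+2d)\eta\le2nAd^2\eta$.

Now divide $[-1,1]^D$ into cells of side at most $\eta=\delta/(2nAd^2)$. From each cell that contains the parameters of some process of rank $d$, keep one such process. ∎

Let $\mathcal N_{d,j}$ be the set from Lemma 8 with $n=2^j$ and $\delta=j^{-2}$. Let $R$ be the probability measure proportional to
$$
\mathrm{Unif}(\Sigma)^{\otimes\mathbb N}+\sum_{d,j\ge1}\ \sum_{P'\in\mathcal N_{d,j}}\frac{2^{-d}j^{-2}}{|\mathcal N_{d,j}|}\,P'.
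$$

**Theorem 2 (Logarithmically Many Mistakes Suffice).** *For every process $P$ of finite rank $d$, the forecaster $F(\sigma\mid w)=R(w\sigma)/R(w)$ almost surely satisfies*
$$
\limsup_{n\to\infty}\frac1{\log n}\sum_{t<n}\mathrm{err}_t^2\le Ad^2+2d.
$$
*In particular, $\limsup_n K_n(\epsilon)/\log n\le(Ad^2+2d)/\epsilon^2$ for all $\epsilon>0$.*

*Proof.* Let $P'_j\in\mathcal N_{d,j}$ approximate $P$ as in Lemma 8. Let $E_j$ be the event that $P'_j(X_1^t)<P(X_1^t)/2$ for some $t\le2^j$. Splitting $E_j$ according to the first such time gives $P'_j(E_j)\le P(E_j)/2$. Therefore $P(E_j)\le2j^{-2}$, and almost surely only finitely many $E_j$ occur. Taking $j=\lceil\log_2n\rceil$, we obtain
$$
\log\frac{P(X_1^n)}{R(X_1^n)}\le\log|\mathcal N_{d,j}|+O(\log j)\le(D+o(1))\log n.\tag{15}
$$

Let $H_t$ be the Hellinger distance between $P(\cdot\mid X_1^t)$ and $R(\cdot\mid X_1^t)$. Since
$$
\sum_\sigma\sqrt{P(\sigma\mid X_1^t)R(\sigma\mid X_1^t)}=1-H_t^2/2\le e^{-H_t^2/2},
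$$
the sequence
$$
\sqrt{R(X_1^n)/P(X_1^n)}\ \exp\Big(\tfrac12\sum_{t<n}H_t^2\Big)
$$
is a nonnegative supermartingale under $P$. It is thus almost surely bounded. By (15), $\sum_{t<n}H_t^2\le(D+o(1))\log n$. Finally, $\mathrm{err}_t\le H_t$. ∎

## 7. Rank Two & The Exact Threshold

It remains to show that rank three cannot be lowered. A *two-state model* $\vartheta$ consists of a probability row vector $\alpha\in\mathbb R^2$ and nonnegative $2\times2$ matrices $M_\sigma$ whose sum is stochastic. It generates the process $P^\vartheta(w)=\alpha M_w\mathbf 1$.

**Notation 4.** Let $V_n$ be the last $\ell_n=\min(n,\lceil\log^2n\rceil)$ letters of $X_1^n$.

**Lemma 9 (Structure At Rank Two).** *A stationary process $P$ of rank at most two is generated by a two-state model. Moreover, for every $\sigma$, almost surely*
$$
P(\sigma\mid X_1^n)-P(V_n\sigma)/P(V_n)\to0.
$$

*Proof.* A process of rank one is i.i.d., and both claims are immediate.

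At rank two, the probability measures in the span of the residuals form a segment, with distinct endpoints $\nu_1,\nu_2$. Both $P$ and the residuals $(\nu_i)_\sigma$ are nonnegative combinations of these endpoints. The coefficients form a two-state model.

The first-letter laws of $\nu_1$ and $\nu_2$ differ. Otherwise every $M_\sigma\mathbf 1$ would be a multiple of $\mathbf 1$, forcing $\nu_1=\nu_2$. Hence
$$
\rho:=\sum_\sigma\sqrt{|\det M_\sigma|}\le\sum_\sigma\sqrt{\nu_1(\sigma)\nu_2(\sigma)}<1,
\qquad
\sum_{|v|=\ell}\sqrt{|\det M_v|}=\rho^\ell.
$$

Given the letters preceding $V_n$, the future has a law $\mu(w)=\gamma M_w\mathbf 1$ for some probability vector $\gamma$. We have
$$
\mu(v\sigma)P(v)-\mu(v)P(v\sigma)
=\det\begin{pmatrix}\gamma\\ \alpha\end{pmatrix}\ \det M_v\ \det\big(M_\sigma\mathbf 1,\ \mathbf 1\big).
$$
The outer determinants have magnitude at most one. The difference in the statement is therefore at most $|\det M_{V_n}|/\big(\mu(V_n)P(V_n)\big)$ in magnitude.

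The conditional law of $V_n$ is given by $\mu$, and its unconditional law is given by $P$. So each of the events
$$
\mu(V_n)<n\sqrt{|\det M_{V_n}|},\qquad P(V_n)<n\sqrt{|\det M_{V_n}|}
$$
has probability at most $n\rho^{\ell_n}$. This is summable. Almost surely, the difference is eventually at most $n^{-2}$. ∎

**Theorem 3 (Exact Threshold).** *One forecaster is consistent on all stationary ergodic processes of rank at most two. Consequently, for $A\ge3$, consistency on the stationary ergodic processes of rank at most $d$ is possible if and only if $d\le2$.*

*Proof.* Let $\Theta_m$ be the compact semialgebraic set of two-state models with all entries in $\{0\}\cup[1/m,1]$. Let $\Phi(\vartheta)$ be the law of the first three letters under $P^\vartheta$. Let $\hat\phi_n$ be the vector of empirical three-letter frequencies.

At time $n$, take the least $m$ for which some $\vartheta_n\in\Theta_m$ satisfies $\|\Phi(\vartheta_n)-\hat\phi_n\|_\infty\le n^{-1/3}$. Forecast $P^{\vartheta_n}(V_n\sigma)/P^{\vartheta_n}(V_n)$. Use the uniform distribution whenever this rule is undefined.

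Let $\phi$ be the true three-letter law. By Lemma 9, the three-letter blocks are functions of a finite Markov chain. The law of the iterated logarithm for such chains [26], together with ergodicity, gives $\|\hat\phi_n-\phi\|_\infty=o(n^{-1/3})$ almost surely. By compactness, the selected $m$ is eventually the least $m_*$ with $\phi\in\Phi(\Theta_{m_*})$.

Put $\mathcal Z=\{\vartheta\in\Theta_{m_*}:\Phi(\vartheta)=\phi\}$. Every member of $\mathcal Z$ generates $P$, because two two-state models that agree on all words of length at most three are equivalent [27].

We now use the Łojasiewicz inequality [28, Corollary 2.6.7]. It states that if $f,g$ are continuous semialgebraic functions on a compact semialgebraic set, and $g$ vanishes wherever $f$ does, then $|g|\le C|f|^\eta$ for some $C,\eta>0$. Apply it on $\Theta_{m_*}$ with $f=\|\Phi-\phi\|_\infty$ and $g=\mathrm{dist}(\cdot,\mathcal Z)$. It shows that $\vartheta_n$ lies within $O(n^{-\eta/3})$ of some $\vartheta_n'\in\mathcal Z$.

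Once this distance is below $1/m_*$, the two models have the same zero entries, and their other entries have ratios $1+O(n^{-\eta/3})$. The probability of a word of length at most $\ell_n+1$ is a sum of products of at most $\ell_n+2$ nonnegative entries. Hence $P^{\vartheta_n}(w)=(1+o(1))P(w)$ uniformly over these words. Consistency follows from Lemma 9.

The converse for $d\ge3$ is Theorem 1. ∎

## 8. Conclusion

Cover's forward problem has a negative answer for processes of finite rank. On three or more letters, it is solvable at rank two and unsolvable at rank three. Beyond this threshold, the optimal number of mistakes of any fixed size up to $1/5$ has order $Ad^2\log n$ almost surely. The lower bound is information-theoretic, so it applies to spectral, likelihood-based and Bayesian methods alike.

Two gaps remain. The bounds differ by a factor $\log(1/\epsilon)$, and for binary processes we have not decided ranks three to five. We also make no claim that the forecasters of Sections 6 and 7 can be implemented efficiently.
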